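# How Nonconvex Must a Cheap Reformulation Be? Order-Optimality of the Regularized Nikaido-Isoda Function for Smooth Strongly Convex-Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized Nikaido-Isoda (RNI) function turns a zero-sum game into a minimization problem. A large regularization parameter makes it cheap to evaluate, but can make it far from convex. We ask whether any other reformulation strikes a better balance.

We study unconstrained, smooth, strongly convex-strongly concave games with condition number $\kappa$ in high dimension. A reformulation may be any function of the players' variables with unit quadratic growth around the equilibrium, and its minimum value is unrestricted. We prove that the cheapest $\rho$-weakly convex reformulation takes $\Theta(1+\sqrt\kappa\,(1+\rho)^{-1/4})$ queries to evaluate to relative accuracy $1/3$, even with randomization. The RNI function attains this bound for every $\rho\ge0$.

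For smooth reformulations, the same trade-off governs accurate gradient evaluation, up to a logarithmic factor. At sufficient gradient accuracy, the Polyak-Łojasiewicz inequality is available for logarithmically many queries, whereas the restricted secant inequality requires $\Omega(\sqrt\kappa)$. These results extend to smooth convex-concave games with an invertible bilinear coupling.

## 1 INTRODUCTION

We consider the two-player zero-sum game

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^n} f(x,y),\tag{1}$$

and write $z=(x,y)$. A first-order Nash equilibrium (FNE) of (1) is a zero of $\nabla f$. Tsaknakis and Hong (2021) search for FNEs by minimizing the RNI function

$$P_L(z)=\max_{w=(w_x,w_y)}\Psi_L(z,w),\qquad \Psi_L(z,w)=f(x,w_y)-f(w_x,y)-\frac L2\|w-z\|^2.\tag{2}$$

They take $L$ larger than the smoothness constants of $f$, so that the inner problem is strongly concave and easy to solve.

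The usefulness of this approach depends on the landscape of $P_L$. Their Example 1 shows that $P_L$ is strongly convex when the coupling between the players dominates their individual curvatures. It also asserts convexity for strongly convex-strongly concave games with a bilinear coupling. For those games, the argument given there shows only that stationary points are global minimizers, and convexity can fail (Section 3). Decreasing $L$ restores convexity, but makes the inner problem harder.

This raises the following question.

*If each evaluation may query the game only $q$ times, how close to convex can a reformulation be, and can anything do better than the RNI function?*

### 1.1 Related Work

**Merit functions.** The function (2) with $L=0$ goes back to Nikaido and Isoda (1955). Its regularization was studied by Gürkan and Pang (2009) and by von Heusinger and Kanzow (2009), and it parallels the regularized gap function of Fukushima (1992). Pappalardo et al. (2016) survey the area. Other reformulations include the Hamiltonian $\frac12\|\nabla f\|^2$ (Abernethy et al., 2019) and the gradient-based Nikaido-Isoda function (Raghunathan et al., 2019).

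Two lines of work are closest to our upper bounds. Fercoq (2022, 2025) studies (2) under the name *self-centered smoothed gap*, and uses its weak convexity to minimize it. Su et al. (2026) build from two Moreau envelopes a smooth merit function that satisfies the Polyak-Łojasiewicz (PL) inequality whenever $\nabla f$ is bi-Lipschitz.

These works analyze particular constructions. Obstructions to convexity are also known for special formats, such as scalar complementarity functions (Miri and Effati, 2015). Our lower bounds place no restriction on the formula that defines the reformulation.

**Lower bounds.** The cost of *solving* convex-concave games is well studied (Ouyang and Xu, 2018; Zhang et al., 2019). Those bounds do not answer our question. Their hard instances are quadratic, and an unconstrained quadratic game has a convex Hamiltonian that costs one query.

We borrow several standard devices:

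- maxima of shifted linear forms (Nemirovski and Yudin, 1983);
- local smoothing (Guzmán and Nemirovski, 2015);
- random rotations (Woodworth and Srebro, 2017);
- a radial term that makes distant queries uninformative (Diakonikolas and Guzmán, 2020).

Summing inequalities around a closed path is familiar from potential games (Monderer and Shapley, 1996).

### 1.2 Contributions

Our results concern two classes of smooth unconstrained games, each with a condition number $\kappa$ (Assumptions 1 and 2). Reformulations are normalized to unit quadratic growth. The lower bounds hold in polynomially large dimension.

- We show that the optimal cost of evaluating a $\rho$-weakly convex reformulation to relative accuracy $1/3$ is $\Theta(1+\sqrt\kappa(1+\rho)^{-1/4})$, and that the RNI family attains it. Thus $q\ll\sqrt\kappa$ queries force negative curvature of order $\kappa^2/q^4$.
- For smooth reformulations, we prove the same lower bound when only approximate gradients are required.
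- In the hierarchy of conditions of Karimi et al. (2016), we locate the limit of smooth reformulations with cheap, accurate gradients. The PL inequality is attainable. The restricted secant inequality, which is the next stronger condition, is not.

## 2 PRELIMINARIES

Fix $0<\mu\le\ell$ and set $\kappa=\ell/\mu$.

**Assumption 1.** *The gradient of $f$ is $\ell$-Lipschitz, and $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.*

**Assumption 2.** *We have $f(x,y)=h(x)+x^TQy-g(y)$, where $h$ and $g$ are convex with $\ell$-Lipschitz gradients, and all singular values of $Q$ lie in $[\sqrt{\mu\ell},\ell]$.*

Under either assumption there is exactly one FNE, denoted by $z^*$ (Appendix A.1). Throughout, $\mathcal F$ denotes either the class of all games on $\mathbb R^n\times\mathbb R^n$ that satisfy Assumption 1, or the class of all those that satisfy Assumption 2.

**Definition 1.** *A reformulation of $\mathcal F$ assigns to each $f\in\mathcal F$ a function $M_f:\mathbb R^{2n}\to\mathbb R$ such that*

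$$M_f(z)-M_f(z^*)\ge\tfrac12\|z-z^*\|^2\quad\text{for all }z.\tag{3}$$

*We call the reformulation*

- *$\rho$-weakly convex if every $M_f+\frac\rho2\|\cdot\|^2$ is convex;*
- *$\Lambda$-smooth if every $M_f$ has a $\Lambda$-Lipschitz gradient;*
- *$\alpha$-PL if $\|\nabla M_f(z)\|^2\ge\alpha\,(M_f(z)-M_f(z^*))$ for all $f$ and $z$.*

The constant in (3) fixes the scale. Hence $\rho$ measures negative curvature relative to the growth constant.

**Definition 2.** *For $q\ge1$, a $q$-query algorithm receives a point $z$ and adaptively queries $(f,\nabla f)$ at up to $q$ arbitrary points. It knows $\mathcal F$ and may be randomized. It computes values if, for all $f$ and $z$, its output $\widehat M$ satisfies*

$$|\widehat M-M_f(z)|\le\tfrac13\big(M_f(z)-M_f(z^*)\big)\tag{4}$$

*with probability at least $2/3$. It computes $\epsilon$-gradients if, in the same sense, its output $\widehat\nabla$ satisfies*

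$$\|\widehat\nabla-\nabla M_f(z)\|\le\epsilon\|z-z^*\|.\tag{5}$$

We do not require $M_f(z^*)=0$. For uncoupled games $f=h(x)-g(y)$ under Assumption 1, the function $(f(x,0)-f(0,y))/\mu$ is convex, satisfies (3), and costs two queries. Our lower bounds therefore come from the interaction between the players.

## 3 CURVATURE AND COST OF THE RNI FUNCTION

We first note that the RNI function can be nonconvex even without coupling.

**Example 1.** *Let $n=1$ and $f(x,y)=h(x)-y^2/2$. Here $h$ is the $C^1$ function with $h(x)=2x^2$ for $x\le1$ and $h''(x)=1$ for $x>1$. For $x$ slightly larger than $1$, the maximizer in (2) has $w_x<1$. Therefore*

$$\partial_x^2P_L(x,y)=1-\frac{4L}{L+4},$$

*which is negative for every $L>4/3$.*

The next proposition describes what the RNI family does achieve. Its ingredients are largely known; compare Fercoq (2025) for weak convexity and Su et al. (2026) for the mechanism behind the PL inequality.

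**Proposition 1.** *Suppose that Assumption 1 or 2 holds. Let $\mu\le L\le\ell$ and $M_f=(6L/\mu^2)P_L$.*

1. *This is a $72\kappa^2$-smooth reformulation, and it is $\rho$-weakly convex with $\rho=6L(L-\mu)/\mu^2$.*
2. *It is $\alpha$-PL with $\alpha=3L/(8\ell)$.*
3. *Its values can be computed with $O(\sqrt{\ell/L})$ queries. For $0<\epsilon\le1$, its $\epsilon$-gradients can be computed with $O(\sqrt{\ell/L}\,\log(2\kappa/\epsilon))$ queries. Both algorithms are deterministic.*

## 4 LOWER BOUNDS AND OPTIMALITY

In this section $C$ is a sufficiently large absolute constant. We have not optimized the numerical constants.

**Theorem 1.** *Let $n\ge C\kappa^3$ be a multiple of $4$. If a $q$-query algorithm computes the values of a $\rho$-weakly convex reformulation of $\mathcal F$, then*

$$q\ge10^{-4}\,\frac{\sqrt\kappa}{(1+\rho)^{1/4}}.$$

For a matching upper bound, take $L=\mu\min\{\kappa,\sqrt{1+\rho/6}\}$ in Proposition 1. Then $6L(L-\mu)/\mu^2\le 6(L^2/\mu^2-1)\le\rho$, and we obtain the following answer to our question.

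**Corollary 1.** *Fix Assumption 1 or 2, and let $\rho\ge0$. The least $q$ such that, in every dimension, some $\rho$-weakly convex reformulation has values computable with $q$ queries is*

$$\Theta\Big(1+\frac{\sqrt\kappa}{(1+\rho)^{1/4}}\Big).$$

*A rescaled RNI function attains this order.*

Under Assumption 2 we have $\sqrt\kappa=\ell/\gamma$, where $\gamma$ is the lower bound on the singular values of $Q$. A convex reformulation of bounded cost therefore exists only if $\gamma=\Omega(\ell)$. So a strong coupling requirement, such as the one in Example 1(2) of Tsaknakis and Hong (2021), cannot be removed by choosing a different merit function.

A descent method may need only gradients. The next theorem shows that they face the same obstruction.

**Theorem 2.** *Let $0<\epsilon\le1/100$, and let $n\ge C\kappa^3\Lambda/\epsilon$ be a multiple of $4$. Suppose that a $q$-query algorithm with $q\le10^{-4}\sqrt\kappa$ computes $\epsilon$-gradients of a $\Lambda$-smooth reformulation of $\mathcal F$.*

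1. *If the reformulation is $\rho$-weakly convex, then $\rho\ge10^{-15}\kappa^2/q^4$.*
2. *There are $f\in\mathcal F$ and $z\ne z^*$ with $\langle\nabla M_f(z),z-z^*\rangle\le40\epsilon\|z-z^*\|^2$.*
3. *Suppose also that $\mathcal F$ is given by Assumption 1, the reformulation is $\alpha$-PL, and $\epsilon\le10^{-7}\sqrt{\alpha/q}$. Then $\langle\nabla M_f(z),z-z^*\rangle<0$ for some $f$ and $z$. In particular, this $M_f$ is not quasiconvex.*

Part 2 excludes the restricted secant inequality $\langle\nabla M_f(z),z-z^*\rangle\ge\nu\|z-z^*\|^2$ for every $\nu>40\epsilon$. By (3), it also excludes star-convexity. In contrast, Proposition 1 with $L=\ell$ gives a $\frac38$-PL reformulation at cost $O(\log(2\kappa/\epsilon))$. With $L=\mu$ it gives a convex one at cost $O(\sqrt\kappa\log(2\kappa/\epsilon))$.

**Idea of the proofs.** We place a rotating game on a randomly oriented affine plane. An algorithm with $q$ queries cannot move along this plane without greatly increasing a convex penalty. We then relocate the equilibrium by inserting an affine piece that stays below the penalty at every query.

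From a point of a circle in the plane, the equilibrium might lie just behind on the circle, or it might lie far behind. The second possibility forces $M_f$ to be well above its minimum. The first then forces $M_f$ to keep rising in the forward direction, unless it has large negative curvature. But it cannot rise all the way around the circle.

The hard games are $C^\infty$, and their bilinear coupling is known to the algorithm. Under Assumption 1 the coupling has norm only $\mu$. The proofs remain valid if a query returns derivatives of every order.

## 5 CONCLUSION

For the two classes studied here, varying the RNI parameter traces the optimal trade-off between weak convexity and the cost of a value, up to constant factors. Our bounds concern a single evaluation from scratch, in high dimension, of a function of the original variables. They do not address work shared between successive evaluations, or reformulations with auxiliary variables. We also leave open whether the logarithmic factor in the cost of gradients is necessary.

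## A PROOFS

### A.1 Curvature and Cost of the RNI Function

**Lemma 1.** *Under Assumption 1 or 2,*

$$\tfrac\mu4\|z-z'\|\le\|\nabla f(z)-\nabla f(z')\|\le2\ell\|z-z'\|,\tag{6}$$

*and the game has exactly one FNE.*

*Proof.* The upper bound is immediate. Under Assumption 1, the lower bound follows from the strong monotonicity of $F=(\nabla_xf,-\nabla_yf)$.

Under Assumption 2, let $\Delta=z-z'\neq0$ and write $\|F(z)-F(z')\|=c\|\Delta\|$. We have

$$F(z)-F(z')=\Gamma+(Q\Delta_y,-Q^T\Delta_x),\qquad\Gamma=\big(\nabla h(x)-\nabla h(x'),\nabla g(y)-\nabla g(y')\big).$$

The second summand is orthogonal to $\Delta$. Cocoercivity therefore gives $\|\Gamma\|^2\le\ell\langle\Gamma,\Delta\rangle\le\ell c\|\Delta\|^2$. By the triangle inequality, $\sqrt{\mu\ell}\le c+\sqrt{\ell c}$, which forces $c\ge\mu/4$.

By (6), $\nabla f$ is injective and has closed range. Its range is open by invariance of domain, so $\nabla f$ is a bijection. □

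*Proof of Proposition 1.*

**Step 1 - Curvature.** Under Assumption 1, each function $\Psi_L(\cdot,w)-\frac{\mu-L}2\|\cdot\|^2$ is convex. Hence so is $P_L-\frac{\mu-L}2\|\cdot\|^2$.

Under Assumption 2, set $h_L=h+\frac L2\|\cdot\|^2$ and $g_L=g+\frac L2\|\cdot\|^2$. Then

$$P_L(z)=h(x)+g(y)-\tfrac L2\|z\|^2+h_L^*(Lx-Qy)+g_L^*(Q^Tx+Ly).$$

Both conjugates are $(\ell+L)^{-1}$-strongly convex, and

$$\|Lx-Qy\|^2+\|Q^Tx+Ly\|^2\ge(L^2+\mu\ell)\|z\|^2.$$

So $P_L$ has convexity modulus at least $-L+\frac{L^2+\mu\ell}{\ell+L}=\frac{\ell(\mu-L)}{\ell+L}$.

These computations hold for all $L>0$. In both cases, $P_L$ is $(L-\mu)$-weakly convex for $L\ge\mu$, and $P_{\mu/3}$ is $\mu/2$-strongly convex.

**Step 2 - Growth.** We have $P_L\ge0$ and $P_L(z^*)=0$. The function $\Psi_0(z,\cdot)$ is concave and vanishes at $z$. With $\vartheta=\mu/(3L)$, this gives

$$\Psi_L(z,z+\vartheta(w-z))\ge\vartheta\,\Psi_{\mu/3}(z,w).$$

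Maximizing over $w$ and using Step 1, we obtain $P_L(z)\ge\vartheta P_{\mu/3}(z)\ge\frac{\mu^2}{12L}\|z-z^*\|^2$. This is (3).

**Step 3 - Smoothness and the PL inequality.** Let $\bar z=(\bar x,\bar y)$ be the maximizer in (2). Its optimality conditions are

$$L(\bar x-x)=-\nabla_xf(\bar x,y),\qquad L(\bar y-y)=\nabla_yf(x,\bar y).$$

Together with Danskin's theorem, they give

$$\nabla P_L(z)=\nabla f(x,\bar y)-\nabla f(\bar x,y).\tag{7}$$

The function $\phi=-\Psi_L(z,\cdot)$ is $L$-strongly convex and $2\ell$-smooth, and its gradient is $2\ell$-Lipschitz in $z$. Hence $\bar z$ is $2\ell/L$-Lipschitz in $z$. The two arguments in (7) are then $3\ell/L$-Lipschitz, so $\nabla P_L$ is $12\ell^2/L$-Lipschitz by (6). This completes part 1.

For part 2, we have

$$\|\nabla P_L(z)\|^2\overset{(a)}{\ge}\frac{\mu^2}{16}\|z-\bar z\|^2\overset{(b)}{\ge}\frac{\mu^2}{16\ell}P_L(z),$$

where (a) uses (6) and (7), and (b) uses $P_L(z)=\phi(z)-\phi(\bar z)\le\ell\|z-\bar z\|^2$.

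**Step 4 - Evaluation.** For an $L$-strongly convex, $2\ell$-smooth function $\phi$, the accelerated gradient method (Nesterov, 2004, Theorem 2.2.3) satisfies

$$\phi(w_k)-\phi(\bar z)\le2e^{-k\sqrt{L/(2\ell)}}\big(\phi(w_0)-\phi(\bar z)\big).$$

Each iteration costs two queries. Starting at $w_0=z$ makes the initial gap equal to $P_L(z)$. Thus $(6L/\mu^2)\Psi_L(z,w_k)$ satisfies (4) after $O(\sqrt{\ell/L})$ iterations.

For gradients, substitute $w_k$ for $\bar z$ in (7). By strong convexity of $\phi$ and the bound $P_L(z)\le(6\ell^2/L)\|z-z^*\|^2$, the error in $\nabla M_f(z)$ is at most

$$\frac{24L\ell}{\mu^2}\|w_k-\bar z\|\le120\,\kappa^2e^{-\frac k2\sqrt{L/(2\ell)}}\|z-z^*\|.$$

Part 3 follows. □

### A.2 Lower Bounds and Optimality

Here we prove Theorems 1 and 2 under Assumption 1. Appendix B treats Assumption 2. Theorem 1 is trivial if $q>10^{-4}\sqrt\kappa$, so we assume throughout that $q\le10^{-4}\sqrt\kappa$.

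**Notation 1.** Let $m$ be a multiple of $8$ with $96\le m\le10^{-6}\kappa/q^2$. Such an $m$ exists because the upper limit is at least $100$. Set

$$\theta=\frac{2\pi}m,\quad\eta=\frac\theta{20},\quad\delta=\frac\eta q,\quad K=\sqrt q,\quad G=40K,\quad\lambda=\frac\delta{10G^2},\quad r_0=\frac\eta{4G}.$$

Then $\theta<0.1$ and $1/\lambda=3.2\cdot10^5q^2/\theta\le\kappa/8$. The largest admissible $m$ is at least $0.92\cdot10^{-6}\kappa/q^2$, and for that choice

$$\frac1{6\theta^2}\ge10^{-15}\frac{\kappa^2}{q^4}.\tag{8}$$

We identify $\mathbb R^n$ with $\mathbb C^d$, where $d=n/2$. The real inner product $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian product $\langle\cdot,\cdot\rangle_{\mathbb C}$. The first $q+2$ coordinates of $x\in\mathbb C^d$ are denoted by $s,v,u_1,\dots,u_q$. For $t\in\mathbb C$, let $p_t=(1,t,0,\dots,0)$.

**Smoothing.** Let $\varphi$ be convex and $G$-Lipschitz. Take its Moreau envelope $\min_{x'}\{\varphi(x')+\frac1{2\lambda}\|x'-x\|^2\}$, and convolve it with a fixed radial $C^\infty$ probability density supported in the ball of radius $G\lambda/2$. Call the result $S\varphi$.

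The function $S\varphi$ is convex and $C^\infty$, has a $1/\lambda$-Lipschitz gradient, and is within $\delta$ of $\varphi$. The operation $S$ commutes with unitary changes of variables and preserves the gradient of an affine function. It also has the following locality property.

> **(L)** Let $\varphi$ be a finite maximum of convex $G$-Lipschitz pieces. Deleting pieces that lie at least $\delta/2$ below $\varphi$ at $x$ does not change $S\varphi$ near $x$.

Indeed, on the ball $B(x,2G\lambda)$ the difference of two pieces changes by at most $4G^2\lambda<\delta/2$. So $\varphi$ is unchanged on this ball. A proximal step has length at most $G\lambda$, so the envelope is unchanged on $B(x,G\lambda)$. Hence $S\varphi$ is unchanged on $B(x,G\lambda/2)$.

**The hard games.** Define

$$\psi_0(x)=G(\|x\|-2),\qquad\psi_j(x)=12\,|s-1+Ku_j|-j\delta\quad(1\le j\le q),$$

and let $\varphi_r=\max_{0\le j\le r}\psi_j$. For $\tau\in\mathbb C$ with $|\tau|\le3/2$ and $c\in\mathbb C^d$ with $\|c\|\le2r_0$, define the affine function

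$$D_{\tau,c}(x)=\eta-\langle(1+i)p_\tau,\,x-p_\tau\rangle-\langle c,x\rangle.$$

All these pieces are convex and $G$-Lipschitz. We will use the bounds

$$\|p_\tau\|\le2,\qquad\|(1+i)p_\tau\|\le3,\qquad|\langle c,x\rangle|\le\eta/16\ \text{ for }\|x\|\le5.\tag{9}$$

Our games have the form

$$f(x,y)=h(x)-g(y)+\tfrac12\|x\|^2+\langle x,iy\rangle-\tfrac12\|y\|^2.\tag{10}$$

The *base game* $f_\circ$ has $h=g=S\varphi_q$. For $\omega=(\omega_1,\omega_2)\in\mathbb C^d\times\mathbb C^d$ with $\|\omega\|\le r_0$, the game $f_{\tau,\omega}$ has

$$h=S\max\{\varphi_q,D_{\tau,\omega_1+i\omega_2}\},\qquad g=S\max\{\varphi_q,D_{\tau,\omega_2+i\omega_1}\}.$$

For a unitary $U$, the rotated game $f^U(x,y)=f(U^{-1}x,U^{-1}y)$ again has the form (10). All these games are $1$-strongly convex-concave, and their gradients have Lipschitz constant at most $\kappa/8+\sqrt2\le\kappa$. After multiplication by $\mu$, which we suppress, they satisfy Assumption 1.

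**Lemma 2.** *The FNE of $f_{\tau,\omega}$ is $(p_\tau,p_\tau)+\omega$. The FNE of $f_\circ$ has norm at most $5$.*

*Proof.* The FNE conditions for (10) are

$$\nabla h(x)=-x-iy,\qquad\nabla g(y)=-y-ix.\tag{11}$$

Every $\psi_j$ is nonpositive at $p_\tau$, and hence at most $\eta/4$ within distance $r_0$ of $p_\tau$. By (9), $D_{\tau,c}\ge0.9\eta$ on the same ball. Property (L) shows that, on this ball, $\nabla h$ and $\nabla g$ are the gradients of the respective affine pieces. Substitution verifies (11) at $(p_\tau+\omega_1,p_\tau+\omega_2)$.

For $f_\circ$, convexity and (11) give $2h(0)\ge h(x^*)+h(y^*)+\|z^*\|^2$. Since $h(0)\le12$ and $h\ge-2\delta$, we get $\|z^*\|\le5$. □

We say that $\tau$ is *hidden from* $t$ if

$$\sigma(\tau,t):=\operatorname{Re}\big[(1+i)\,\tau\,\overline{(t-\tau)}\big]\ge3\eta.\tag{12}$$

Equivalently, $D_{\tau,0}(p_t)\le-2\eta$. For fixed $\tau$, the set of such $t$ is convex.

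**Lemma 3.** *Fix a $q$-query algorithm and a finite subset $T$ of the closed unit disc. Let $\xi=\delta/(48K)$, and suppose that $d>q+900|T|q^2/\xi^2$. Then there is a unitary $U$ with the following property.*

*For each $t\in T$, run the algorithm on the input $z_t=(Up_t,Up_t)$. With probability greater than $2/3$ over its random seed, it gives the same output on $f_\circ^U$ and on all games $f^U_{\tau,\omega}$ with $\tau$ hidden from $t$.*

*Proof.* Fix $t\in T$ and define the complex linear functional

$$\chi(x)=v-t\Big(s-\frac1K\sum_{j=1}^qu_j\Big).$$

For $1\le r\le q$, call $x$ *$r$-typical* if either $\|x\|>5$, or

$$|\chi(x)|\le\xi\quad\text{and}\quad|u_j|\le\xi\ \text{ for all }r\le j\le q.$$

**Step 1 - Inactive pieces at typical points.** Let $x$ be $r$-typical. We claim that each $\psi_j$ with $j>r$, and each $D_{\tau,c}$ with $\tau$ hidden from $t$, lies at least $\delta/2$ below $\varphi_r$ at $x$.

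First suppose that $\|x\|>5$. These pieces are at most $12+17K\|x\|$, and $\psi_0(x)$ exceeds this by at least $35K-12>\delta/2$.

Now suppose that $\|x\|\le5$. For $j\ge r$, the value $\psi_j(x)$ is within $12K\xi=\delta/4$ of $12|s-1|-j\delta$. Hence $\psi_r(x)-\psi_j(x)\ge\delta/2$ for $j>r$.

To treat the affine pieces, let $A=\max_{1\le j\le q}|s-1+Ku_j|$. By what we just proved,

$$\varphi_r(x)=\varphi_q(x)\ge12A-\eta.$$

The index $j=q$ gives $|s-1|\le A+K\xi$. Also, $|Ku_j|\le A+|s-1|$ for every $j$. Since $K^2=q$ and $|t|\le1$,

$$|v-t|\le\xi+|s-1|+\frac1q\sum_{j=1}^q|Ku_j|\le3A+3K\xi.$$

Consequently,

$$D_{\tau,c}(x)\overset{(a)}{\le}-2\eta+3\big(|s-1|+|v-t|\big)+\frac\eta{16}\le12A-2\eta+\frac\delta4+\frac\eta{16}\overset{(b)}{\le}\varphi_r(x)-\frac\delta2,$$

where (a) uses (9) and (12), and (b) uses $\delta\le\eta$. This proves the claim.

**Step 2 - A reference run.** Draw $U$ from the Haar measure, independently of the seed. Run the algorithm on $z_t$, and answer its $r$-th query using the rotation by $U$ of the game (10) with $h=g=S\varphi_r$.

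Call this run *typical* if, for every $r$, its $r$-th query $(x,y)$ has $U^{-1}x$ and $U^{-1}y$ both $r$-typical. In that case, Step 1 and (L) show that every game in the statement agrees with the answering game near the $r$-th query. By induction on $r$, the runs on all these games coincide with the reference run.

**Step 3 - The reference run is likely to be typical.** Let $b_j$ be the vector with $s=1$, $u_j=K$, and all other coordinates zero. The piece $\psi_j\circ U^{-1}$ depends on $U$ only through $Ub_j$, and $\psi_0$ is rotation invariant. So the $r$-th query is determined by the seed and the restriction of $U$ to

$$W=\operatorname{span}_{\mathbb C}\{p_t,b_1,\dots,b_{r-1}\}.$$

The functionals $\chi,u_r,\dots,u_q$ vanish on $W$. Each therefore has the form $\langle\cdot,b\rangle_{\mathbb C}$ with $b\perp W$, and in each case $\|b\|^2\le3$.

Conditionally on the seed and on $U|_W$, the vector $Ub$ is uniform on a sphere in $(UW)^\perp$. This space has complex dimension at least $d-q$. For a queried vector $x$ with $\|x\|\le5$, the conditional expectation thus satisfies

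$$\mathbb E\,|\langle x,Ub\rangle_{\mathbb C}|^2\le\frac{75}{d-q}.$$

There are at most $2q(q+1)\le4q^2$ conditions to check. By Markov's inequality, the run is atypical with probability at most

$$\frac{300q^2}{(d-q)\xi^2}<\frac1{3|T|}.$$

Sum over $t\in T$ and average over $U$. For some $U$, the probability over the seed of an atypical run is less than $1/3$ for every $t\in T$. □

We will use Lemma 3 as follows. Take any two of the games covered by the lemma at a point $t\in T$. The algorithm fails on each with probability at most $1/3$, and its two outputs differ with probability less than $1/3$. Therefore:

> **(I)** There is a single output that is a correct answer at $z_t$ for both games.

Note that the dimension required by Lemma 3 is $O(|T|q^5m^2)$.

**Notation 2.** With indices modulo $m$, let $t_k=e^{ik\theta}$ be the vertices of a regular polygon. Let $e_k=ie^{i\theta/2}t_k$ be the unit vector pointing from $t_k$ to $t_{k+1}$. Set

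$$\tau_k=\tfrac32t_k-\tfrac12t_{k+1},\qquad\tau_k'=t_k-\tfrac12e_k,\qquad k^+=k+\tfrac m8.$$

Both $\tau_k$ and $\tau'_k$ have modulus at most $3/2$.

**Lemma 4.** *Both $\tau_k$ and $\tau'_k$ are hidden from every point of $[t_k,t_{k+1}]$. Moreover, $\tau_k$ is hidden from every point of $[t_k,t_{k^+}]$, and $|t_{k^+}-\tau_k|^2\ge1/2$.*

*Proof.* By rotational symmetry, take $k=0$. Both points have the form $\tau=1-ae_0$ with $0.49\theta\le a\le1/2$. For $t\in[t_0,t_1]$ we have $t-\tau=|t-\tau|e_0$. Hence

$$\sigma(\tau,t)=|t-\tau|\Big(\cos\frac\theta2-\sin\frac\theta2-a\Big)\ge0.4a\ge3\eta.$$

Next, $|\tau_0-1|\le0.05$ and $t_{0^+}=e^{i\pi/4}$. Therefore

$$\sigma(\tau_0,t_{0^+})=\sqrt2\operatorname{Re}\tau_0-|\tau_0|^2\ge0.2\ge3\eta.$$

By convexity, $\tau_0$ is hidden from the whole segment $[t_0,t_{0^+}]$. Finally, $|t_{0^+}-\tau_0|\ge2\sin(\pi/8)-0.05>0.71$. □

Once $U$ is chosen, write $z_t=(Up_t,Up_t)$ for all $t\in\mathbb C$, so that $\|z_t-z_{t'}\|^2=2|t-t'|^2$. Let $V_k(t)$ be the value at $z_t$ of the reformulation of $f^U_{\tau_k,0}$. By Lemma 2, the minimum value of that reformulation is $c_k=V_k(\tau_k)$. From (3) and Lemma 4,

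$$V_k(t_{k^+})-c_k\ge\tfrac12.\tag{13}$$

We also have $t_k=\frac23\tau_k+\frac13t_{k+1}$ and $|t_{k+1}-\tau_k|\le\frac32\theta$. If the reformulation is $\rho$-weakly convex, this gives

$$V_k(t_k)-c_k\le\tfrac13\big(V_k(t_{k+1})-c_k\big)+\tfrac12\rho\theta^2.\tag{14}$$

*Proof of Theorem 1.* Take the largest admissible $m$, and apply Lemma 3 with $T=\{t_0,\dots,t_{m-1}\}$. The required dimension is $O(q^5m^3)=O(\kappa^3)$.

By Lemma 4, the points $\tau_k$, $\tau_{k-1}$ and $\tau_{k-m/8}$ are hidden from $t_k$. For each of the three corresponding games, the outputs that satisfy (4) at $z_{t_k}$ form a closed interval. By (I), these intervals intersect pairwise. They therefore have a common point $\widehat M_k$.

We have

$$\widehat M_k-c_k\overset{(a)}{\le}\tfrac43\big(V_k(t_k)-c_k\big)\overset{(b)}{\le}\tfrac49\big(V_k(t_{k+1})-c_k\big)+\tfrac23\rho\theta^2\overset{(c)}{\le}\tfrac23\big(\widehat M_{k+1}-c_k\big)+\tfrac23\rho\theta^2,\tag{15}$$

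where (a) and (c) use (4), and (b) uses (14). Similarly, (4) and (13) give

$$\widehat M_{k^+}-c_k\ge\tfrac13.\tag{16}$$

Let $B=\frac1m\sum_k(\widehat M_k-c_k)$. A cyclic shift of the indices of $\widehat M$ does not change this average. Averaging (15) gives $B\le2\rho\theta^2$, and averaging (16) gives $B\ge1/3$. Thus $\rho\ge1/(6\theta^2)$.

By (8), $\rho q^4\ge10^{-15}\kappa^2$. This implies the theorem. □

*Proof of Theorem 2.*

**Step 1 - Comparison with the base game.** Let $T$ be the union of $(\epsilon/\Lambda)$-nets of the segments $[t_k,t_{k+1}]$ and $[t_k,t_{k^+}]$. Condition (3) implies $\Lambda\ge1$, so we can take $|T|=O(m\Lambda/\epsilon)$. Lemma 3 then applies in the stated dimension. Let $M_\circ$ be the reformulation of $f^U_\circ$, and let $V_\circ(t)=M_\circ(z_t)$.

Suppose that $\tau$ is hidden from every point of one of these segments, and let $f=f^U_{\tau,\omega}$. By Lemma 2, for $|t|\le1$ the point $z_t$ is within distance $4$ of the FNE of $f$ and within distance $8$ of the FNE of $f_\circ^U$. By (I) and (5), the gradients of $M_f$ and $M_\circ$ differ by at most $12\epsilon$ at the net points of the segment. Passing from the nearest net point to any other point adds at most $2\sqrt2\,\epsilon$. Hence, on the whole segment,

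$$\|\nabla M_f(z_t)-\nabla M_\circ(z_t)\|\le15\epsilon.\tag{17}$$

**Step 2 - Proof of part 1.** Take the largest admissible $m$. Eliminating $c_k$ from (13) and (14) gives

$$1\le2\big[V_k(t_{k^+})-V_k(t_k)\big]+\big[V_k(t_{k+1})-V_k(t_k)\big]+\tfrac32\rho\theta^2.$$

By Lemma 4 and (17), $V_k-V_\circ$ is $22\epsilon$-Lipschitz along the two segments involved. Their lengths are at most $1$ and $0.1$. Replacing $V_k$ by $V_\circ$ therefore changes the right-hand side by at most $47\epsilon$.

After this replacement, both brackets average to zero over $k$. We obtain $1\le47\epsilon+\frac32\rho\theta^2$, so $\rho\ge1/(3\theta^2)$. Part 1 now follows from (8).

**Step 3 - Proof of parts 2 and 3.** Take $m=96$, so that $r_0\ge10^{-5}/\sqrt q$. Some $k$ satisfies $V_\circ(t_{k+1})\le V_\circ(t_k)$. By the mean value theorem, there is $t\in[t_k,t_{k+1}]$ at which the derivative of $V_\circ$ along $e_k$ is nonpositive.

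Put $z=z_t$ and $\zeta=\nabla M_\circ(z)$. Since $t-\tau'_k$ is a positive multiple of $e_k$,

$$\langle\zeta,z-z_{\tau'_k}\rangle\le0.$$

By Lemma 2, we can choose $\omega$ so that $f=f^U_{\tau'_k,\omega}$ has its FNE at $z^*=z_{\tau'_k}+r_0\zeta/\|\zeta\|$. If $\zeta=0$, take $\omega=0$. Choosing $\omega$ after $U$ is legitimate, because Lemma 3 covers all $\omega$ at once.

Then $\langle\zeta,z-z^*\rangle\le-r_0\|\zeta\|$. Since $0.5\le|t-\tau'_k|\le0.6$, the distance $R=\|z-z^*\|$ lies in $[0.7,0.9]$. Using (17) twice, we get

$$\langle\nabla M_f(z),z-z^*\rangle\le15\epsilon R-r_0\|\zeta\|\le15\epsilon-r_0\|\nabla M_f(z)\|.\tag{18}$$

Part 2 follows because $15\le40R^2$.

Under the hypotheses of part 3, the PL inequality and (3) give $\|\nabla M_f(z)\|\ge R\sqrt{\alpha/2}\ge0.49\sqrt\alpha$. The right-hand side of (18) is then negative. So $M_f$ increases as we start moving from $z$ toward its minimizer $z^*$, which rules out quasiconvexity. □

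## B EXTENSION OF THE LOWER BOUNDS TO GAMES WITHOUT STRONG CONVEXITY

We now prove Theorem 1 and parts 1 and 2 of Theorem 2 under Assumption 2. Appendix A.2 used a reformulation only on the hard games (10). It therefore suffices to embed those games in the new class.

Let $d=n/4$ and $\gamma=\sqrt{\mu\ell}$. Given a hard game $f$ on $\mathbb C^d\times\mathbb C^d$, add variables $x',y'\in\mathbb C^d$ and define

$$\widetilde f\big((x,x'),(y,y')\big)=4\mu\big[h(x)-g(y)+\langle x,iy\rangle\big]+2\gamma\big[\langle x,y'\rangle+\langle x',y\rangle\big]+\frac\ell2\|x'\|^2-\frac\ell2\|y'\|^2.$$

The functions $4\mu h(x)+\frac\ell2\|x'\|^2$ and $4\mu g(y)+\frac\ell2\|y'\|^2$ are convex. Their gradients are $\ell$-Lipschitz, because $4\mu/\lambda\le\ell/2$. The singular values of the coupling matrix lie in $[2\gamma-4\mu,\,2\gamma+4\mu]$. This interval is contained in $[\gamma,\ell]$, since $\kappa\ge10^8$ whenever $1\le q\le10^{-4}\sqrt\kappa$.

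Hence $\widetilde f$ satisfies Assumption 2. Moreover, $\widetilde f-4\mu f$ is a known quadratic, so one query to $f$ simulates one query to $\widetilde f$.

Consider the linear map

$$E(x,y)=\Big(\big(x,-\tfrac{2\gamma}\ell y\big),\big(y,\tfrac{2\gamma}\ell x\big)\Big),$$

which satisfies $\|Ez\|^2=\beta\|z\|^2$ with $\beta=1+4/\kappa$. At $Ez$, the gradient of $\widetilde f$ in $(x',y')$ vanishes, and its gradient in $(x,y)$ equals $4\mu\nabla f(z)$. So the FNE of $\widetilde f$ is $Ez^*$.

Given a reformulation $\widetilde M$ of the class in Assumption 2, set

$$M_f(z)=\beta^{-1}\widetilde M_{\widetilde f}(Ez).$$

This function satisfies (3) and inherits the constants $\rho$ and $\Lambda$. To evaluate it, run the given algorithm at $Ez$. Divide a value estimate by $\beta$, or multiply a gradient estimate by $E^T/\beta$. The guarantees (4) and (5) are preserved with the same $q$ and $\epsilon$. Finally,

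$$\frac{\langle\nabla M_f(z),z-z^*\rangle}{\|z-z^*\|^2}=\frac{\langle\nabla\widetilde M_{\widetilde f}(Ez),Ez-Ez^*\rangle}{\|Ez-Ez^*\|^2}.$$

Applying Appendix A.2 to $M$ gives the stated conclusions for $\widetilde M$. □
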